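\documentclass[11pt]{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}

\title{Nearly Communication Optimal Two-Party Agnostic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\err}{\mathit{err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tO}{\tilde O}

\begin{document}
\maketitle

\begin{abstract}
Two entities hold arbitrary noisy data and want a classifier whose error on the combined data is within $\epsilon$ of the best error $\opt$ in a class of VC-dimension $d$. Pooling a sample takes about $d/\epsilon^2$ examples, and the best known general protocol lowers the exponent of $1/\epsilon$ only to $2-2/(d+1)$. We give a randomized protocol with exponent $1$ for every class, matching the known worst-case lower bound. On a finite domain $X$ it uses $\tO(d\log|X|/\epsilon)$ bits. More generally, the worst-case cost of agreeing on a classifier with error $(1+\alpha)\opt+\epsilon$ is $d/(\alpha+\epsilon)$, up to factors polylogarithmic in $|X|$ and $1/\epsilon$. Our protocol is improper, and we show that proper protocols can need quadratically more communication.
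\end{abstract}

\section{Introduction}
Training data is often collected at separate sites, each of which sees a different population. The sites would like a classifier that is accurate on all of their data, while moving as little of that data as possible. Balcan et al.~\cite{BBFM12} and Daum\'e et al.~\cite{DPSV12} formalized this problem, with communication as the resource to be minimized.

This paper is about the agnostic version, in which the labels are arbitrary and the learner competes with the smallest error rate $\opt$ in a class $H$ of VC-dimension $d$. The baseline pools $O(d/\epsilon^2)$ random examples and reaches error $\opt+\epsilon$. Without noise, boosting needs only $\tO(d\log\frac1\epsilon)$ examples~\cite{BBFM12,DPSV12}. It is natural to ask how much interaction can save when noise is present.

Chen, Balcan and Chau~\cite{CBC16} kept the logarithmic dependence on $1/\epsilon$ for the weaker guarantee $c\cdot\opt+\epsilon$ with any $c>4$, and asked how far the constant can be reduced. Filmus, Mehalel and Moran~\cite{FMM22} noted that any $c>2$ is possible. They also reached $c=1$ on a fixed sample, with communication proportional to the \emph{number} of mistakes of the best hypothesis. This gives no saving when $\opt$ is a constant. For two entities and $c=1$, Kane, Livni, Moran and Yehudayoff~\cite{KLMY19} proved a lower bound of $\tilde\Omega(1/\epsilon)$ and an upper bound of $\tO_d(\epsilon^{-2+2/(d+1)})$, where the hidden constant depends on $d$. They left open whether the upper bound is tight, even for half-planes, and asked for the trade-off between $c$, $\epsilon$ and $d$.

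We answer both questions for randomized two-party protocols. The main idea is that the entities exchange synthetic examples. Each entity fits a maximum entropy model that reproduces its own error rates on the hypotheses still in contention. When these hypotheses are nearly tied on the combined data, the preferences of the two entities nearly cancel. We prove that one of two things then happens. Either the two models, one with its labels reversed, have relative entropy of roughly $\epsilon$. In that case $d/\epsilon^2$ synthetic examples can be sent for roughly $\epsilon$ bits each, and they break the tie. Or the models are further apart, and their dual solutions yield a classifier that is at least as good as \emph{every} member of $H$.

The main difficulty lies in the second case. The dual solutions give a real-valued function, whereas a classifier can be changed only by flipping its predictions on a set. We cut the domain into layers on which the hypotheses have controlled mass, and on each layer we bound the dual function by a small nonnegative combination of hypotheses. Our contributions are the following.

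\begin{itemize}
\item For every fixed class of finite VC-dimension, two entities can reach error $\opt+\epsilon$ by exchanging $\tO(1/\epsilon)$ examples and bits. On a finite domain the total is $\tO(d\log|X|/\epsilon)$ bits, the length of $\tO(d/\epsilon)$ examples (Theorem~\ref{thm:vc}).
\item For every $\alpha\in[0,1]$, error $(1+\alpha)\opt+\epsilon$ can be reached with $\tO(d\log^2|X|/(\alpha+\epsilon))$ bits (Theorem~\ref{thm:tradeoff}). In the worst case $\Omega(d/(\alpha+\epsilon))$ bits are needed once $\alpha+\epsilon$ is below a constant (Theorem~\ref{thm:lower}).
\item The saving requires predicting outside $H$. There are classes for which our protocol uses $\tO(1/\epsilon)$ bits and every proper protocol uses $\Omega(1/\epsilon^2)$ bits (Theorem~\ref{thm:proper}).
\end{itemize}
Unlike the algorithm of~\cite{CBC16}, ours is for two entities only and is not computationally efficient.

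Several ingredients are due to others. The synthetic examples are sent with the sampling protocol of Braverman and Rao~\cite{BR11}. Maximum entropy models with approximate constraints, and their duals, are studied in~\cite{DPS07}. Our restriction to bounded models is in the spirit of the entropy projection in~\cite{Kale07,CBC16}. A gap between $1/\epsilon$ for unrestricted outputs and $1/\epsilon^2$ for restricted outputs was found in sparse recovery by Price and Woodruff~\cite{PW11}. Gopalan et al.~\cite{GMRSW25} obtained a linear dependence on $1/\epsilon$ for a different two-party task, the estimation of a single expectation.

\section{Problem Setup}
We describe the learning task and then the communication model.

\subsection{Statistical learning problem}
Let $H\subseteq\{-1,1\}^X$ and let $D$ be a distribution on $X\times\{-1,1\}$. Write $\err_D(g)=\Pr_{(x,y)\sim D}[g(x)\ne y]$ and $\opt=\inf_{h\in H}\err_D(h)$. Given $\alpha\in[0,1]$ and $\epsilon\in(0,1/2]$, we seek a classifier $g$ with
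\begin{equation}\label{eq:goal}
\err_D(g)\le(1+\alpha)\opt+\epsilon .
\end{equation}
A learner is \emph{proper} if $g$ always belongs to $H$. We write $d$ for the VC-dimension of $H$ and $d^*$ for the VC-dimension of the dual class, and assume that both are at least $1$. It is known that $d^*<2^{d+1}$~\cite{Assouad83}. For finite $X$ and $H$ we put
\[
\ell_X=\ln(2|X|+1),\qquad \ell_H=\ln(2|H|+1).
\]
In our bounds, $\tO$ hides powers of the logarithms of $1/\epsilon$, $d$, $d^*$, $\ell_X$ and $\ell_H$. Powers of $\log|X|$ and $\log|H|$ are always displayed.

\subsection{The two-party distributed setting}
We use the model of~\cite{BBFM12,CBC16} with two entities. Entity $i$ can sample from an arbitrary distribution $D_i$, and $D=(D_1+D_2)/2$. Local sampling and computation are free, and the entities share random coins. A protocol \emph{achieves}~\eqref{eq:goal} if, with probability at least $2/3$, both entities output the same classifier and it satisfies~\eqref{eq:goal}. Thus either entity can act as the center. We call the output \emph{public} if it can also be read from the messages alone. This is what a separate center needs, and it is the convention of~\cite{KLMY19}. We give bounds for both conventions.

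When $X$ is finite we assume that entity $i$ knows $D_i$. This only changes $\epsilon$ by a constant factor, because the entity can estimate $D_i$ locally to total variation distance $\epsilon/10$.

In~\cite{KLMY19} the inputs are samples, possibly of unequal sizes. That case reduces to ours once the sizes have been exchanged. The smaller sample is padded with mass that carries both labels equally, which multiplies all differences of error rates by one factor in $[1/2,1]$.\\

\noindent\textbf{Main goal}. Find the least communication that achieves~\eqref{eq:goal} for a general class, including the case $\alpha=0$.

\section{Distributed agnostic learning with linear communication}
Until Section~\ref{sec:ext}, $X$ is finite and $\alpha=0$. We identify sets with their indicator functions. For a vector $u$ and a function $F$ we write $u(F)=\sum_xu(x)F(x)$, and $|u|$ is the vector of absolute values. Entropy and relative entropy, in nats, are denoted by $\Ent$ and $RE$, and $J(p,q)=RE(p\parallel q)+RE(q\parallel p)$. We fix a failure probability $\delta=c/\ln^3(2/\epsilon)$, where $c>0$ is a small absolute constant.

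We use three known results. The first is the following.

\begin{lemma}[{\cite[Theorem 2.1]{BR11}}]\label{lem:br}
Suppose that one entity knows a distribution $P$ on a finite set, the other knows $Q$, and $0<\delta'\le1/2$. There is a protocol with shared coins and expected communication $O(RE(P\parallel Q)+\log(1/\delta'))$ in which the first entity outputs a sample from $P$, and the second outputs the same sample with probability at least $1-\delta'$.
\end{lemma}

When the entities hold $p_1$ and $p_2$, to \emph{share} $n$ samples of $p_i$ means to apply Lemma~\ref{lem:br}, with fresh coins, to $P=p_i^n$ and $Q=p_{3-i}^n$. The expected cost is $O(nJ(p_1,p_2)+\log(1/\delta'))$.

The second is the Pythagorean inequality for relative entropy~\cite{Csiszar75}. Let $\psi(p)$ be an affine function minus $\theta\,\Ent(p)$, with $\theta>0$, and let $p^*$ minimize $\psi$ over a closed convex set of distributions. Then every $p$ in that set satisfies
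\begin{equation}\label{eq:pyth}
\psi(p)-\psi(p^*)\ge\theta\,RE(p\parallel p^*).
\end{equation}

The third is Bernstein's inequality. If the $Y_t$ are independent, $|Y_t-EY_t|\le b$, and their variances sum to at most $v$, then with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:bern}
\Big|\sum_t(Y_t-EY_t)\Big|\le\sqrt{2v\Lambda}+b\Lambda .
\end{equation}

The protocol compares hypotheses with a reference. Both entities know a set $V\subseteq H$ and a member $g\in V$. Let $f_h=\{x:h(x)\ne g(x)\}$ and $\mathcal F=\{f_h:h\in V\}$. Define
\[
\nu_1(x)=\frac{D_1(x,g(x))-D_1(x,-g(x))}2,\qquad
\nu_2(x)=\frac{D_2(x,-g(x))-D_2(x,g(x))}2,
\]
and $\nu=\nu_1-\nu_2$. Note the reversed sign in $\nu_2$. Entity $i$ knows $\nu_i$, and $|\nu_i|(X)\le1/2$. If $g\oplus s$ denotes $g$ with its predictions flipped on the set $s$, then
\begin{equation}\label{eq:flip}
\err_D(g\oplus s)=\err_D(g)+\nu(s).
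\end{equation}
So the entities want either to estimate $\nu(f)$ for all $f\in\mathcal F$, or to find a set on which $\nu$ is sufficiently negative. They work on one part of the domain at a time.

\begin{definition}
Let $0<r\le1$. A nonempty set $R\subseteq X$ is an \emph{$r$-layer} if it is covered by at most $2/r$ members of $\mathcal F$, and $|\nu_i|(f\cap R)\le r$ for all $f\in\mathcal F$ and $i\in\{1,2\}$.
\end{definition}

\subsection{One layer: local models}
Fix an $r$-layer $R$ known to both entities, and an accuracy $\gamma>0$. Vectors in $\mathbb R^R$ are extended by zero to $X$. We use the following pair of dual norms on $\mathbb R^R$:
\begin{equation}\label{eq:norms}
\|u\|=\max_{f\in\mathcal F}|u|(f),\qquad
\|F\|_*=\max_{\|u\|\le1}u(F)=\min\Big\{\sum_{f\in\mathcal F}\lambda_f:\ \lambda\ge0,\ \sum_{f\in\mathcal F}\lambda_ff\ge|F|\Big\}.
\end{equation}
The last equality is linear programming duality. In particular $\|f\cap R\|_*\le1$ for $f\in\mathcal F$, and $\|R\|_*\le2/r$.

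Let $\mathcal P$ be the set of distributions $p$ on $(R\times\{-1,1\})\cup\{\perp\}$ such that
\[
p\big((f\cap R)\times\{-1,1\}\big)\le r/2\quad\text{for all }f\in\mathcal F.
\]
This set is the same for both entities. For a distribution $p$ put $u_p(x)=4(p(x,1)-p(x,-1))$. Every $u\in\mathbb R^R$ with $\|u\|\le2r$ equals $u_p$ for some $p\in\mathcal P$. Indeed, $|u|(R)\le4$, so we can put mass $|u(x)|/4$ on $(x,\mathrm{sign}\,u(x))$ and the rest on $\perp$.

For $e=(f,y)\in\mathcal F\times\{-1,1\}$, let $\phi_e$ be $y$ times the indicator of $f\cap R$. For a distribution $w$ on these pairs, let $F_w=\sum_ew(e)\phi_e$. Entity $i$ considers the game with payoff
\[
\Phi_i(p,w)=(\nu_i-u_p)(F_w)-\frac{\gamma}{\ell_X}\Ent(p)+\frac{\gamma}{\ell_H}\Ent(w).
\]
The payoff is continuous, convex in $p\in\mathcal P$ and concave in $w$. It therefore has a saddle point $(p_i,w_i)$, which satisfies
\[
\Phi_i(p_i,w)\le\Phi_i(p_i,w_i)\le\Phi_i(p,w_i)\quad\text{for all }p\in\mathcal P\text{ and all }w.
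\]
We call $p_i$ the \emph{model} of entity $i$. Finding it takes no communication.

\begin{lemma}\label{lem:model}
Let $F=F_{w_1}-F_{w_2}$. Then
\begin{enumerate}
\item[(a)] $|(\nu_i-u_{p_i})(f\cap R)|\le2\gamma$ for all $f\in\mathcal F$ and $i\in\{1,2\}$;
\item[(b)] $\|F\|_*\le4\gamma/r$;
\item[(c)] $\nu(F)\ge\frac{\gamma}{\ell_X}J(p_1,p_2)+\frac{\gamma}{\ell_H}J(w_1,w_2)$;
\item[(d)] $\ln w_i(e)\ge-5\ell_H$ for all $e$ and $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both scaled entropies in $\Phi_i$ lie in $[0,\gamma]$. The saddle point inequalities therefore give
\[
(\nu_i-u_{p_i})(F_w)\le(\nu_i-u_p)(F_{w_i})+2\gamma\quad\text{for all }p\in\mathcal P\text{ and all }w .
\]
For (a), choose $p$ with $u_p=\nu_i|_R$ and let $w$ be a point mass. For (b), let $\|u\|\le1$, choose $p$ with $u_p=\nu_i|_R+ru$, and let $w$ be uniform, so that $F_w=0$. This gives $r\,u(F_{w_i})\le2\gamma$, and hence $\|F_{w_i}\|_*\le2\gamma/r$.

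For (c), apply~\eqref{eq:pyth} to both players in both games:
\begin{align*}
\Phi_1(p_2,w_1)-\Phi_1(p_1,w_2)&\ge\tfrac{\gamma}{\ell_X}RE(p_2\parallel p_1)+\tfrac{\gamma}{\ell_H}RE(w_2\parallel w_1),\\
\Phi_2(p_1,w_2)-\Phi_2(p_2,w_1)&\ge\tfrac{\gamma}{\ell_X}RE(p_1\parallel p_2)+\tfrac{\gamma}{\ell_H}RE(w_1\parallel w_2).
\end{align*}
Since $\Phi_1(p,w)-\Phi_2(p,w)=\nu(F_w)$, the left-hand sides add up to $\nu(F)$.

For (d), $w_i$ maximizes $\Phi_i(p_i,\cdot)$, so $w_i(e)$ is proportional to $\exp\big(\frac{\ell_H}{\gamma}(\nu_i-u_{p_i})(\phi_e)\big)$. By (a) the exponents lie in $[-2\ell_H,2\ell_H]$, and there are at most $\exp(\ell_H)$ of them.
\end{proof}

Part (c) is the dichotomy from the introduction. If the models are far apart, then $\nu(F)$ is large, although by (b) the norm of $F$ is small.

\subsection{One layer: distributed version}
In this subsection $0<\gamma\le\min\{r,\sigma\}$ and $\sigma\le4$, and $1/\gamma$ is at most polynomial in $1/\epsilon$. We assume that
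\begin{equation}\label{eq:tie}
|\nu(f)|\le\sigma\quad\text{and}\quad|\nu(f\cap R)|\le\sigma\qquad\text{for all }f\in\mathcal F.
\end{equation}
We first turn a function of small norm and large correlation into a set worth flipping.

\begin{lemma}\label{lem:improve}
Suppose that both entities know a nonzero $\hat F\in\mathbb R^R$. With $\tO(\ell_X)$ bits they either reject $\hat F$ or agree on a set $s$ with $\nu(s)\le-\sigma$. They do not reject if $\nu(\hat F)\ge40\sigma\|\hat F\|_*$. The set $s$ is determined by $\hat F$, $O(\ell_X/r)$ members of $\mathcal F$, the number $|s|$, and the integer $\lceil\log_2\|\hat F\|_*\rceil$.
\end{lemma}

\begin{proof}
Let $\rho=2^{\lceil\log_2\|\hat F\|_*\rceil}$. By~\eqref{eq:norms} there is a distribution $\lambda$ on $\mathcal F$ such that $\mu=\sum_f\lambda_ff$ satisfies $|\hat F|\le\rho\mu$. Draw $t=\lceil8\ell_X/r\rceil$ sets from $\lambda$. If $\mu(x)\ge r$, then by the Chernoff bound at least $t\mu(x)/2$ of them contain $x$, except with probability $e^{-tr/8}<1/|X|$. So some list $f_1,\dots,f_t$ has this property for all such $x$. Let $\mathcal C\subseteq\mathcal F$ be a cover of $R$ with $|\mathcal C|\le2/r$, and put
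\[
M=\frac{2\rho}{t}\sum_{j=1}^tf_j+\rho r\sum_{f\in\mathcal C}f,\qquad G=M-\hat F .
\]
The entities make these choices by a fixed rule, so both know $G$. We have $M\ge|\hat F|$ on $X$, and the coefficients of $M$ sum to at most $4\rho$. Hence $0\le G\le8\rho$, and $\nu(M)\le4\rho\sigma$ by~\eqref{eq:tie}.

Suppose that $\nu(\hat F)\ge40\sigma\|\hat F\|_*$, which is at least $20\rho\sigma$. Then $\nu(G)\le-16\rho\sigma$. For $\theta$ uniform in $[0,8\rho]$, the random set $S=\{x:G(x)>\theta\}$ satisfies
\[
E\,\nu(S)=\frac{\nu(G)}{8\rho}\le-2\sigma .
\]
This set takes at most $|X|+1$ values. The entities select one by $q=\lceil\log_2(|X|+1)\rceil$ bisections. In each, they split the remaining values into two halves, exchange the conditional means of $\nu_i(S)$ on the halves to within $\sigma/(8q)$, and keep the half on which the estimated mean of $\nu(S)$ is smaller. Each step raises the conditional mean by at most $\sigma/(2q)$, so the final set has $\nu(s)\le-3\sigma/2$.

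For an arbitrary $\hat F$, the entities run the same search, estimate $\nu(s)$ to within $\sigma/4$, and accept $s$ if the estimate is at most $-5\sigma/4$. An accepted set has $\nu(s)\le-\sigma$, and a set with $\nu(s)\le-3\sigma/2$ is accepted.
\end{proof}

Neither entity knows the function $F$ of Lemma~\ref{lem:model}, so they approximate it by importance sampling. Define
\[
z(e)=\frac{w_1(e)-w_2(e)}{w_1(e)+w_2(e)}=\tanh\frac{\ln w_1(e)-\ln w_2(e)}2,
\]
so that
\begin{equation}\label{eq:unbiased}
F=E_{e\sim w_1}[z(e)\phi_e]+E_{e\sim w_2}[z(e)\phi_e].
\end{equation}
Algorithm~\ref{alg:layer} first tries to share samples of the models, and uses~\eqref{eq:unbiased} if that is too expensive. It has a parameter $B\in[1,\ell_H]$, which will be $1$ unless a public output is wanted. Let $\Lambda_H=\ln(|H|/\delta)$, $\Lambda_X=\ln(|X|/\delta)$, and
\[
N=\frac{\ell_H\ell_X\sigma}{\gamma^2},\qquad
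n=\Big\lceil\frac{64r\Lambda_H}{\gamma^2}\Big\rceil,\qquad
m_{\max}=\frac{1002\,\Lambda_X\ell_H\sigma}{B\gamma^2}.
\]
Every use of Lemma~\ref{lem:br} has $\delta'=\delta/(2\log_2m_{\max}+4)$ and is cut off after $\tO(BN)$ bits. The hidden factor is chosen in the proof below.

\begin{algorithm}[t]
\caption{Estimate or improve on one layer}
\label{alg:layer}
\begin{algorithmic}
\STATE \textbf{Input:} an $r$-layer $R$ and parameters $(\sigma,\gamma)$
\STATE \textbf{Each entity $i$}: compute the saddle point $(p_i,w_i)$
\STATE \textbf{Both}: share $n$ samples of $p_1$ and $n$ of $p_2$, with empirical distributions $\hat p_1,\hat p_2$
\IF{neither sharing was cut off}
\STATE return the estimates $(u_{\hat p_1}-u_{\hat p_2})(f)$ for $f\in\mathcal F$
\ENDIF
\FOR{$m=1,2,4,\dots$ with $m\le m_{\max}$}
\STATE \textbf{Both}: share $m$ samples of $w_1$ and $m$ of $w_2$, and call them $e_1,\dots,e_{2m}$
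\STATE \qquad if either sharing is cut off, go to the next $m$
\STATE \textbf{Each entity $i$}: send every $\ln w_i(e_t)$ to within $\gamma/8$
\STATE \textbf{Both}: compute multiples $\tilde z_t$ of $\gamma/4$ with $|\tilde z_t-z(e_t)|\le\gamma/4$, and set $\hat F=\frac1m\sum_{t=1}^{2m}\tilde z_t\phi_{e_t}$
\STATE \textbf{Both}: if $\hat F\ne0$, apply Lemma~\ref{lem:improve}; if it yields a set $s$, return $s$
\ENDFOR
\STATE report failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:layer}
Assume~\eqref{eq:tie}. Algorithm~\ref{alg:layer} uses $\tO(BN)$ bits. With probability $1-O(\delta)$ the entities agree either on estimates of all $\nu(f\cap R)$, $f\in\mathcal F$, with error at most $6\gamma$, or on a set $s$ with $\nu(s)\le-\sigma$. Given $g$, $R$ and the parameters, this set has a description of $\tO(\ell_HN/B)$ bits.
\end{theorem}

\begin{proof}
We analyze the samples that Lemma~\ref{lem:br} would produce without any cutoff. With probability at least $1-\delta$ the entities would obtain identical samples in every sharing, and we assume that this is so. Any returned set then has $\nu(s)\le-\sigma$ by Lemma~\ref{lem:improve}.

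Next consider the estimates. The number $u_{\hat p_i}(f)$ has mean $u_{p_i}(f)$ and is a sum of $n$ independent terms bounded by $4/n$. Since $p_i\in\mathcal P$, their variances sum to at most $8r/n$. By~\eqref{eq:bern}, with probability $1-O(\delta)$, for all $f$ and $i$,
\[
|u_{\hat p_i}(f)-u_{p_i}(f)|\le4\sqrt{\frac{r\Lambda_H}{n}}+\frac{8\Lambda_H}{n}\le\frac\gamma2+\frac{\gamma^2}{8r}\le\gamma .
\]
Together with Lemma~\ref{lem:model}(a), this bounds the error of any returned estimates by $6\gamma$.

We now show that something is returned. Let $\zeta=\nu(F)/(500\sigma)$. By~\eqref{eq:tie}, $\nu(F)\le2\sigma$, so $\zeta\le1$. Lemma~\ref{lem:model}(c) gives
\begin{equation}\label{eq:J}
J(p_1,p_2)\le\frac{500\sigma\zeta\ell_X}{\gamma},\qquad J(w_1,w_2)\le\frac{500\sigma\zeta\ell_H}{\gamma}.
\end{equation}

\emph{Case 1: $\zeta\le B\gamma/r$.} Then $nJ(p_1,p_2)=O(B\Lambda_H\ell_X\sigma/\gamma^2)=\tO(BN)$. We take the cutoff to be at least $1/\delta$ times the resulting bound on the expected cost. By Markov's inequality, estimates are returned with probability at least $1-2\delta$.

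\emph{Case 2: $\zeta>B\gamma/r$.} Let $\chi=\sum_e(w_1(e)+w_2(e))z(e)^2$. Since $|z|\le1$ and $(a-b)^2/(a+b)\le(a-b)\ln(a/b)$ for $a,b>0$, we have $\chi\le\min\{2,J(w_1,w_2)\}$. Put
\[
m^*=\frac{\Lambda_X}{r}\Big(\frac{\chi}{\zeta^2}+\frac1\zeta\Big)\ge1 .
\]
Using~\eqref{eq:J} and $r\zeta>B\gamma$, we get
\[
m^*\le\frac{\Lambda_X}{r\zeta}\Big(\frac{500\sigma\ell_H}{\gamma}+1\Big)\le\frac{m_{\max}}2,\qquad
m^*J(w_1,w_2)\le\frac{3\Lambda_X}{r\zeta^2}\cdot\frac{500\sigma\zeta\ell_H}{\gamma}=\tO(N/B).
\]
So, unless the algorithm returns earlier, its loop reaches a value $m\in[m^*,2m^*]$. As in Case 1, a large enough cutoff lets both sharings for this $m$ finish with probability at least $1-2\delta$.

Let $F'=\frac1m\sum_tz(e_t)\phi_{e_t}$. Its mean is $F$ by~\eqref{eq:unbiased}. The variance of $F'(x)$ is at most $Q(x)/m$, where
\[
Q=\sum_e(w_1(e)+w_2(e))z(e)^2|\phi_e|,\qquad\|Q\|_*\le\chi .
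\]
By~\eqref{eq:bern}, with probability at least $1-2\delta$, every $x\in R$ satisfies
\[
|F'(x)-F(x)|\le\sqrt{\frac{2Q(x)\Lambda_X}{m}}+\frac{2\Lambda_X}{m}.
\]
If $\|u\|\le1$, then $|u|(R)\le2/r$ and $|u|(Q)\le\chi$, so $|u|(\sqrt Q)\le\sqrt{2\chi/r}$ by Cauchy--Schwarz. Therefore
\[
\|F'-F\|_*\le2\sqrt{\frac{\chi\Lambda_X}{mr}}+\frac{4\Lambda_X}{mr}\le6\zeta .
\]
Also $|\nu(\phi_e)|\le\sigma$ by~\eqref{eq:tie}, so the variance of $\nu(F')$ is at most $\sigma^2\chi/m$. With probability at least $1-2\delta$,
\[
|\nu(F')-\nu(F)|\le\sigma\sqrt{\frac{2\chi\Lambda_X}{m}}+\frac{2\sigma\Lambda_X}{m}\le4\sigma\zeta .
\]
Rounding contributes $\|\hat F-F'\|_*\le\gamma/2\le\zeta$ and $|\nu(\hat F)-\nu(F')|\le\sigma\zeta$. Finally, $\|F\|_*\le4\zeta$ by Lemma~\ref{lem:model}(b). Adding up,
\[
\|\hat F\|_*\le11\zeta,\qquad\nu(\hat F)\ge495\sigma\zeta\ge45\sigma\|\hat F\|_* .
\]
Hence $\hat F\neq0$, it is not rejected, and a set is returned.

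It remains to count bits. There are $O(\log m_{\max})$ sharings and uses of Lemma~\ref{lem:improve}. The entities also send $O(m_{\max})$ logarithms, each of $O(\log(\ell_H/\gamma))$ bits by Lemma~\ref{lem:model}(d). The total is $\tO(BN)$. A returned set is described by $O(m_{\max}+\ell_X/r)=\tO(N/B)$ hypotheses, their signs and coefficients $\tilde z_t$, and the two numbers in Lemma~\ref{lem:improve}. The second number is short because $\gamma/(4m)\le\|\hat F\|_\infty\le\|\hat F\|_*\le3$.
\end{proof}

\subsection{The complete algorithm}
Algorithm~\ref{alg:main} works in phases. Each phase either halves the largest possible excess error in $V$, or finds a classifier with error at most $\opt$ and stops.

\begin{algorithm}[t]
\caption{Two-party agnostic learning}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} $V=H$ and $\tau=1$
\WHILE{$\tau>\epsilon$}
\STATE \textbf{Both}: let $g$ be the first member of $V$, form $\mathcal F$, and set $K=\log_2(16/\tau)$
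\STATE \textbf{Each entity $i$}: pick and announce $2^K$ members of $\mathcal F$, repetitions allowed, each covering as much $|\nu_i|$-mass as possible outside its own earlier picks
\STATE \textbf{Both}: let $U_j$ be the union of the first $2^j$ picks of both entities, and $U_{-1}=\emptyset$
\FOR{$j=0,\dots,K$ such that $R=U_j\setminus U_{j-1}$ is nonempty, with $r=2^{-j}$}
\FOR{$\sigma=2r,r,r/2,\dots$ with $\sigma\ge8\tau$}
\STATE run Algorithm~\ref{alg:layer} with parameters $(\sigma,\sigma/48)$; if it returns a set $s$, \textbf{output} $g\oplus s$
\STATE if the estimate for some $f$ is below $-3\sigma/8$, \textbf{output} $g\oplus(f\cap R)$
\STATE if the estimate for some $f$ is above $3\sigma/8$, \textbf{output} $g\oplus(f\setminus R)$
\ENDFOR
\STATE run Algorithm~\ref{alg:layer} with parameters $\big(4\tau,\frac{\tau}{96(K+1)}\big)$
\STATE if it returns a set $s$, \textbf{output} $g\oplus s$; otherwise store its estimates
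\ENDFOR
\STATE \textbf{Both}: let $\hat\nu(f)$ be the sum of the estimates stored for $f$ in this phase
\STATE \textbf{Both}: replace $V$ by $\{h\in V:\hat\nu(f_h)\le\min_{f\in\mathcal F}\hat\nu(f)+\tau/4\}$ and $\tau$ by $\tau/2$
\ENDWHILE
\STATE \textbf{Output:} the first member of $V$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
For finite $X$, Algorithm~\ref{alg:main} with $B=1$ achieves error $\opt+\epsilon$ with probability at least $9/10$ and uses $\tO(\ell_H\ell_X/\epsilon)$ bits. With $B=\sqrt{\ell_H}$, the output can be made public with $\tO(\ell_H^{3/2}\ell_X/\epsilon)$ bits in total.
\end{theorem}

\begin{proof}
There are $O(\log^3(2/\epsilon))$ calls to Algorithm~\ref{alg:layer}. We check below that each call meets the assumptions of Theorem~\ref{thm:layer} if all earlier calls have succeeded. By the choice of $\delta$, all calls then succeed with probability at least $9/10$. The entities halt if they exceed the claimed communication.

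Fix an optimal $h^*\in H$. We show that at the start of every phase,
\begin{equation}\label{eq:inv}
h^*\in V\quad\text{and}\quad\err_D(h)\le\opt+\tau\ \text{ for all }h\in V .
\end{equation}
This is clear initially. By~\eqref{eq:flip}, it implies that $|\nu(f)|\le\tau$ for all $f\in\mathcal F$. It also implies that $\err_D(g\oplus s)\le\opt$ whenever $\nu(s)\le-\tau$.

The masses newly covered by the successive picks of entity $i$ are nonincreasing and sum to at most $1/2$. After $t$ picks, every $f\in\mathcal F$ therefore has uncovered mass at most $1/(2t)$. Hence $|\nu_i|(f\setminus U_{j-1})\le2^{-j}$ for $0\le j\le K+1$. Since $U_j$ is a union of $2^{j+1}$ members of $\mathcal F$, each $R$ is an $r$-layer. Moreover $|\nu(f\setminus U_K)|\le2^{-K}=\tau/16$.

On a layer, $|\nu(f\cap R)|\le2r$, so~\eqref{eq:tie} holds when the inner loop starts. A set returned in this loop has $\nu(s)\le-\sigma\le-\tau$. Estimates have error at most $\sigma/8$, and there are three possibilities. If one is below $-3\sigma/8$, then $\nu(f\cap R)\le-\sigma/4\le-\tau$. If one is above $3\sigma/8$, then $\nu(f\setminus R)\le\tau-\sigma/4\le-\tau$. Otherwise $|\nu(f\cap R)|\le\sigma/2$ for all $f$, which gives~\eqref{eq:tie} for the next call. If the inner loop is empty, then $2r\le4\tau$, as both numbers are powers of two. So the last call on the layer always satisfies~\eqref{eq:tie} with $\sigma=4\tau$. Every call has $\gamma\le\min\{r,\sigma\}$, because $\sigma\le2r$ in the inner loop and $r\ge\tau/16$. In particular, any classifier output during the phase has error at most $\opt$.

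If the phase is completed, then for all $f\in\mathcal F$,
\[
|\hat\nu(f)-\nu(f)|\le(K+1)\frac{6\tau}{96(K+1)}+\frac{\tau}{16}=\frac\tau8 .
\]
Thus $h^*$ survives, and every survivor has error at most $\opt+\tau/4+2\tau/8=\opt+\tau/2$. This proves~\eqref{eq:inv} for the next phase. When the main loop ends, $\tau\le\epsilon$ and the output has error at most $\opt+\epsilon$.

In every call $N=\tO(\ell_H\ell_X/\epsilon)$, and the greedy picks take $O(\ell_H/\epsilon)$ bits. The total is $\tO(B\ell_H\ell_X/\epsilon)$. To make the output public, one entity describes it. If it is not a member of $V$, the description consists of $g$, the picks defining $R$, the parameters, and either one set $f$ or the description from Theorem~\ref{thm:layer}. This takes $\tO(\ell_H^2\ell_X/(B\epsilon))$ further bits.
\end{proof}

\subsection{Multiplicative error and general domains}\label{sec:ext}
When $\opt$ is small, the entities can first restrict attention to a region of mass $\tO(\opt+\epsilon)$ and run Algorithm~\ref{alg:main} there. This gives the full trade-off. The proof is in the appendix.

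\begin{theorem}\label{thm:tradeoff}
For finite $X$ and $\alpha\in[0,1]$, two entities can achieve error $(1+\alpha)\opt+\epsilon$ with $\tO(\ell_H\ell_X/(\alpha+\epsilon))$ bits. By Sauer's lemma this is $\tO(d\log^2|X|/(\alpha+\epsilon))$. A public output costs a further factor of $\sqrt{\ell_H}$.
\end{theorem}

Our result for an arbitrary class, on a finite or infinite domain, is the following. We make the usual measurability assumptions.

\begin{theorem}\label{thm:vc}
Let $H$ have VC-dimension $d$ and let $L=\min\{\log|X|,\,dd^*\}$. Two entities can achieve error $\opt+\epsilon$ by exchanging $\tO(d/\epsilon)$ examples and $\tO(dL/\epsilon)$ bits. For a public output, $\tO(d^{3/2}L/\epsilon)$ bits suffice. In particular, since $L<d\,2^{d+1}$, the communication for every fixed class is $\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)$ under either convention.
\end{theorem}

\begin{proof}
We use a standard reduction to a finite class and a finite domain, as in~\cite{BCMNUW20}. Each entity sends $O(\frac d\epsilon\log\frac1\epsilon)$ random examples. Apply the $\epsilon$-net theorem~\cite{BEHW89} to the disagreement sets of pairs of hypotheses, which have VC-dimension $O(d)$. With probability at least $0.99$, any two hypotheses that agree on all transmitted points disagree on at most $\epsilon/2$ mass under each $D_i$.

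Let $H'$ contain one hypothesis, chosen by a fixed rule, for each labeling of these points by $H$. Its best error is at most $\opt+\epsilon/2$, and $\ell_{H'}=O(d\log\frac1\epsilon)$ by Sauer's lemma. Identify two points if no member of $H'$ distinguishes them, and call the resulting domain $X'$. Then $|X'|\le|X|$, and $\ell_{X'}=O(d^*\ell_{H'})$ by Sauer's lemma for the dual class. Both $H'$ and $X'$ are determined by the messages. Now apply Theorem~\ref{thm:finite}, with accuracy $\epsilon/2$, to $H'$ and the distributions induced on $X'$. Its output defines a classifier on $X$ with the same error.
\end{proof}

\section{Lower bounds}
We now show that the trade-off is tight and that improper outputs are necessary. Both proofs reduce from unique disjointness. In this problem the entities hold $S_1,S_2\subseteq[n]$ with $|S_1\cap S_2|\le1$ and must decide whether the sets intersect. Any protocol with a constant gap between its acceptance probabilities in the two cases uses $\Omega(n)$ bits, even with shared coins~\cite{KS92,Razborov92}.

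\subsection{General protocols}
The next theorem extends the argument for singletons in~\cite{KLMY19,FMM22} to every VC-dimension.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ with the following property. For all $d\ge1$ and $\alpha+\epsilon\le c_0$, some class of VC-dimension $d$ on $O(d/(\alpha+\epsilon))$ points requires $\Omega(d/(\alpha+\epsilon))$ bits to achieve error $(1+\alpha)\opt+\epsilon$.
\end{theorem}

\begin{proof}
Since $\opt\le1$, we may replace $\epsilon$ by $\alpha+\epsilon$ and assume $\alpha=0$. Let $n=\lfloor d/(40\epsilon)\rfloor$ and $X=[n]$. Identify a classifier with its set of positive points, and let $H$ consist of the sets of size at most $d$.

Take an instance of unique disjointness on $n-d+1$ elements. Add $d-1$ dummy elements to both sets and apply a shared random permutation of $[n]$. Under $D_i$ the point $x$ is uniform. Its label is positive with probability $3/4$ if $x$ is in the set of entity $i$, and is negative otherwise. The entities run the learning protocol and obtain $g$. If $|g|\le2d$, they use $O(d)$ more bits to test whether some point of $g$ other than a dummy lies in both sets, and accept if so.

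If the original sets are disjoint, they accept only when the learning protocol fails, which has probability at most $1/3$. Otherwise the intersection $I$ of the new sets has size $d$ and belongs to $H$. Under $D$, the label is positive with probability $3/4$ on $I$ and at most $3/8$ elsewhere. Each point of $g\triangle I$ therefore adds at least $1/(4n)$ to the error, and a successful run has $|g\triangle I|\le4n\epsilon\le d/10$. Given the permuted sets and the run, the original common element is uniform in $I$. So the entities accept with probability at least $\frac23\cdot\frac9{10}=\frac35$. The learning protocol must use $\Omega(n)-O(d)$ bits, which is $\Omega(d/\epsilon)$ for small $c_0$.
\end{proof}

\subsection{Proper protocols}
The protocol of~\cite{KLMY19} is proper. For such protocols there is no analogue of Theorem~\ref{thm:finite}.

\begin{theorem}\label{thm:proper}
For every small enough $\epsilon$ there is a class with $|X|=|H|=O(1/\epsilon^2)$ for which error $\opt+\epsilon$ can be achieved with $\tO(1/\epsilon)$ bits and a public output, while every proper protocol needs $\Omega(1/\epsilon^2)$ bits.
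\end{theorem}

\begin{proof}
Let $n$ be the largest power of two with $n\le1/(25\epsilon^2)$, and let $H$ be the $n$ parity functions on $X=\{0,1\}^{\log_2n}$. The upper bound is Theorem~\ref{thm:finite}.

Given $S_i\subseteq H$, let $a_i=5\epsilon\sum_{h\in S_i}h$. The parities are orthonormal, so $\frac1n\sum_x|a_i(x)|\le5\epsilon\sqrt n\le1$. Let $D_i$ put mass $|a_i(x)|/n$ on $(x,\mathrm{sign}\,a_i(x))$, and the remaining mass on a point with a uniformly random label. For $h\in H$,
\[
\err_D(h)=\frac12-\frac{5\epsilon}4\big(\mathbf 1[h\in S_1]+\mathbf 1[h\in S_2]\big).
\]
If the sets intersect, only a common element has error at most $\opt+\epsilon$ among the members of $H$. A proper protocol thus solves unique disjointness with two extra bits.
\end{proof}

\section{Conclusions}
Two entities can learn agnostically with communication nearly linear in $1/\epsilon$, although the sample complexity of the task is quadratic. Up to polylogarithmic factors, the cost of agreeing on a classifier with error $(1+\alpha)\opt+\epsilon$ is $d/(\alpha+\epsilon)$. For two entities, this gives the price of reducing the constant in~\cite{CBC16} all the way to $1$, and it closes the gap in~\cite{KLMY19} for randomized protocols.

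Several questions remain open. The first is the exponent of $1/\epsilon$ for three or more entities. Lemma~\ref{lem:model}(c) compares two models, and because a model depends nonlinearly on the data, three data sets can cancel while their models do not. The second is whether the extra factor $\sqrt d$ for a public output is necessary. The third is whether nearly linear communication can be obtained deterministically, or in polynomial time given a centralized learner for $H$.

\appendix
\section{Proof of Theorem~\ref{thm:tradeoff}}

\noindent\textbf{Theorem~\ref{thm:tradeoff}.} \emph{For finite $X$ and $\alpha\in[0,1]$, two entities can achieve error $(1+\alpha)\opt+\epsilon$ with $\tO(\ell_H\ell_X/(\alpha+\epsilon))$ bits. A public output costs a further factor of $\sqrt{\ell_H}$.}

\begin{proof}
We run two online algorithms on a stream of independent examples from $D$ and, as in~\cite{BBFM12}, communicate only their updates. The shared coins assign each position of the stream to a uniformly random entity, which draws that example privately. Given the current state of the online algorithm, each entity announces the next position at which one of its examples would cause an update, and the earlier example is sent. On a stream of length $T$ this costs $O(\ell_X+\log T)$ bits per update, plus one final exchange of positions.

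Let $\Lambda=\lceil\log_2|H|+\ln(1/\delta)\rceil+3$. Suppose that $\xi_t\in\{0,1\}$ has conditional mean $q_t$ given the past. Then $\exp\sum_t(\xi_t-2q_t)$ and $\exp\sum_t(q_t/2-\xi_t)$ are nonnegative supermartingales. By the maximal inequality, with probability at least $1-2e^{-\Lambda}$, simultaneously for all $T$,
\begin{equation}\label{eq:mart}
\sum_{t\le T}\xi_t\le2\sum_{t\le T}q_t+\Lambda,\qquad\sum_{t\le T}q_t\le2\sum_{t\le T}\xi_t+2\Lambda .
\end{equation}
We use this $O(\log\frac1\epsilon)$ times, so all uses hold with probability at least $0.99$. Fix an optimal $h^*\in H$.

\emph{Step 1: a constant-factor approximation.} A guarantee of this kind is proved in~\cite{BBFM12,CBC16}. We give a short derivation in order to count bits. Run Weighted Majority~\cite{LW94} over $H$, updating with factor $1/2$ on its mistakes only. It makes at most $2.5(M^*+\log_2|H|)$ mistakes, where $M^*$ counts the mistakes of $h^*$. Stop at its $10\Lambda$-th mistake or at time $\lceil\Lambda/\epsilon\rceil$, whichever comes first, and call this time $T$. In the first case~\eqref{eq:mart} gives $10\Lambda\le2.5(2\,\opt\,T+2\Lambda)$. So in both cases $T\ge\Lambda/\max\{\opt,\epsilon\}$.

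By~\eqref{eq:mart}, the error rates of the $T$ classifiers used sum to at most $22\Lambda$. Their majority vote $g_0$ thus has error at most $44\max\{\opt,\epsilon\}$. The entities exchange approximate error rates and agree on $\eta$ with $\max\{\err_D(g_0),\epsilon\}\le\eta\le\err_D(g_0)+2\epsilon$. Let $\beta=\max\{\alpha\eta/46,\epsilon\}$. Then
\[
\beta\le\alpha\,\opt+\epsilon,\qquad 1\le\frac\eta\beta=O\Big(\frac1{\alpha+\epsilon}\Big).
\]
It suffices to reach error $\opt+\beta$.

\emph{Step 2: covering the mistakes that $h^*$ corrects.} Put $D^+(x)=D(x,g_0(x))$ and $D^-(x)=D(x,-g_0(x))$, so that $D^-(X)\le\eta$. Given a commonly known set $W$, let $f_h=\{x\notin W:h(x)\ne g_0(x)\}$ and $f^*=f_{h^*}$. We construct a set $U$ with
\begin{equation}\label{eq:cover}
D^+(U)=O(\eta),\qquad D^-(f^*\setminus U)\le\tfrac12D^+(f^*)+\tfrac\beta4 .
\end{equation}
We use a version of Winnow~\cite{Littlestone88} on $T=\lceil24\Lambda/\beta\rceil$ fresh examples. Start with weights $\lambda_h=1/|H|$, and at time $t$ let $U_t=\{x:\sum_h\lambda_hf_h(x)\ge1\}$. If $g_0$ errs on the example and $x_t\notin U_t$, \emph{promote}: multiply by $2^{16}$ every $\lambda_h$ with $x_t\in f_h$. If $g_0$ is correct and $x_t\in U_t$, \emph{demote}: halve these weights. Let $U$ consist of the points that lie in at least half of the sets $U_t$.

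By~\eqref{eq:mart} there are at most $2\eta T+\Lambda=O(\eta T)$ promotions. The total weight starts at $1$, rises by at most $2^{16}$ in a promotion, and falls by at least $1/2$ in a demotion. So there are also $O(\eta T)$ demotions, and the construction costs $\tO(\ell_H\ell_X\eta/\beta)$ bits. A demotion has conditional probability $D^+(U_t)$. By~\eqref{eq:mart}, $D^+(U)\le\frac2T\sum_tD^+(U_t)=O(\eta)$.

Suppose that $\lambda_{h^*}$ is promoted $P$ times and demoted $P'$ times. It never exceeds $2^{16}$, so $16P\le P'+16+\log_2|H|$. Also $P'\le2TD^+(f^*)+\Lambda$ by~\eqref{eq:mart}. A promotion of $\lambda_{h^*}$ has conditional probability $D^-(f^*\setminus U_t)$, so
\[
\sum_tD^-(f^*\setminus U_t)\le2P+2\Lambda\le\frac T4D^+(f^*)+3\Lambda .
\]
Multiplying by $2/T$ proves the second part of~\eqref{eq:cover}.

\emph{Step 3: iteration.} Let $K=\lceil\log_2(2/\epsilon)\rceil$ and $W_0=\emptyset$. For $j<K$, apply Step 2 with $W=W_j$ and put $W_{j+1}=W_j\cup U$. Let $a_j$ and $b_j$ be the masses of $\{h^*\ne g_0\}\setminus W_j$ under $D^-$ and $D^+$ respectively. By~\eqref{eq:cover}, $a_{j+1}\le b_j/2+\beta/4$. If $a_j>b_j+\beta/2$ for all $j\le K$, then $a_{j+1}<a_j/2$ for all $j<K$. This gives $a_K\le2^{-K}\le\beta/2$, a contradiction. So $a_j\le b_j+\beta/2$ for some $j$.

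Let $H'$ consist of the classifiers that equal some $h\in H$ on some $W_j$ and equal $g_0$ elsewhere. Then $|H'|\le(K+1)|H|$. The member built from $h^*$ and the above $j$ has error $\opt+a_j-b_j\le\opt+\beta/2$.

\emph{Step 4: learning on a small region.} The set $W_K$ has mass $O(K\eta)$ under $D$. Its mass under each $D_i$ is therefore at most $\kappa=CK\eta$, for an absolute constant $C\ge1$. Let $D_i'$ be the restriction of $D_i$ to $W_K$ divided by $\kappa$, with the remaining mass on a point with a uniformly random label. Put $D'=(D_1'+D_2')/2$. Errors under $D'$ do not depend on predictions outside $W_K$. For two classifiers that equal $g_0$ outside $W_K$, the difference of their errors under $D$ is $\kappa$ times the difference under $D'$.

Apply Theorem~\ref{thm:finite} to $H'$ and $D_1',D_2'$ with accuracy $\beta/(2\kappa)$. Use the result on $W_K$ and $g_0$ elsewhere. This classifier has error at most $\opt+\beta$ under $D$, and the step costs
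\[
\tO(\ell_H\ell_X\kappa/\beta)=\tO\big(\ell_H\ell_X/(\alpha+\epsilon)\big)
\]
bits. The classifier $g_0$ and the sets $W_j$ are determined by the messages, so the public version of Theorem~\ref{thm:finite} gives the second claim.
\end{proof}

\end{document}
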